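\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lnorm}[1]{\lVert #1\rVert_{L^2}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
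\newcommand{\qb}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\betab}{\boldsymbol{\beta}}
\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\rmse}{\mathrm{RMSE}}

\title{Elementary Proofs for\\ Sample Constrained Treatment Effect Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial often has to describe a population of $n$ individuals while enrolling only $s$ of them. Addanki, Arbour, Mai, Musco and Rao proved error bounds for individual and average treatment effects in this setting, under a linear model with $d$ covariates. Their proofs rest on the regression guarantee for leverage score sampling and on the subgaussian tail bound for the Gram--Schmidt walk.

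We derive both guarantees from two short lemmas of linear algebra, each proved in full. The only tail bound used is Markov's inequality. The results also become stronger: the logarithmic factors disappear, and $4d$ subjects suffice for individual effects. Separately, we give a self-contained second moment proof of the average effect bound for the original recursive estimator.
\end{abstract}

\section{Introduction}

When subjects are costly, an experimenter must decide whom to enroll as well as whom to treat. The two decisions interact. An individual with unusual covariates may be needed to learn both the treatment outcomes and the control outcomes, but can reveal only one of the two.

Addanki et al.~\cite{AAMMR22} formalized this problem as follows. The covariates of the population are the rows of a known matrix $\Xb\in\R^{n\times d}$, each of norm at most $1$. The control and treatment outcomes are $\yb^i=\Xb\betab^i+\zetab^i$ for $i=0,1$, where the noise has independent $N(0,\sigma^2)$ entries. An algorithm chooses $s$ individuals and observes one outcome for each. It then estimates either the vector $\yb^1-\yb^0$ of individual treatment effects (ITE), or its mean $\tau$, the average treatment effect (ATE).

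Write $B=\norm{\betab^0}+\norm{\betab^1}$. There is one main theorem in~\cite{AAMMR22} for each estimand; we use the numbering of the arXiv version and read logarithmic factors as being at least $1$. Theorem~3.6 there states that if $s\ge Cd\log d$ for a large constant $C$, some algorithm enrolls at most $s$ individuals in expectation and, with probability $9/10$, estimates the ITE with root mean squared error
\begin{equation}\label{eq:oldite}
O\Bigl(\sqrt{\max\{s/d,\log d\}}\cdot\frac{B}{\sqrt n}+\sigma\Bigr).
\end{equation}
Theorem~4.3 there states that a recursive balancing design, which enrolls at most $s$ individuals, estimates the ATE with probability $2/3$ to within
\begin{equation}\label{eq:oldate}
O\Bigl(\sqrt{\log\log(n/s)}\cdot\Bigl(\frac Bs+\frac{\sigma}{\sqrt s}\Bigr)\Bigr).
\end{equation}

Each proof imports a substantial theorem. The proof of~\eqref{eq:oldite} truncates the spectrum of $\Xb$, samples twice by leverage scores, resolves collisions between the samples, and invokes the relative error guarantee for sampled regression~\cite{Sar06}, which depends on matrix concentration. The proof of~\eqref{eq:oldate} invokes the subgaussian tail bound for the Gram--Schmidt walk~\cite{HSSZ24} at each level of a recursion. We show that neither theorem is needed.

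\subsection{Our Contributions}

Both of our algorithms start from ridge regression on a uniformly random subset, whose bias and variance we bound by symmetry (Lemma~\ref{lem:ridge}).

\paragraph{ITE estimation.} We split the population at random and write down the ridge predictor for each half. Before observing anything, we remove individuals from each predictor in a way that leaves its bias unchanged (Lemma~\ref{lem:remove}). This gives error $O(B/\sqrt n+\sigma)$ for every $s\ge4d$, and the budget $s$ is never exceeded (Theorem~\ref{thm:ite}). The bound implies~\eqref{eq:oldite}. It has no $\sqrt{\log d}$ factor and it decreases with $s$, two improvements asked for in the conclusion of~\cite{AAMMR22}.

\paragraph{ATE estimation.} We enroll a uniform sample, fit ridge regression on one part of it, and estimate the mean residual on the other. Lemma~\ref{lem:ridge} alone gives error $O(B/s+\sigma/\sqrt s)$ (Theorem~\ref{thm:ate}), which implies~\eqref{eq:oldate}.

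Since~\cite{AAMMR22} states~\eqref{eq:oldate} for a particular estimator, we also prove it for that estimator, again with no logarithmic factor (Theorem~\ref{thm:rec}). That proof is in Appendix~\ref{app}, includes everything it needs about the walk, and is independent of the other two.

\subsection{Other Related Work}

Both lemmas adapt known ideas. Lemma~\ref{lem:ridge} is a finite population form of the exchangeability argument of Mourtada and Rosasco~\cite[Lemmas 2 and 3]{MR22}; Cohen et al.~\cite{CLMMPS15} use a similar exchange for leverage scores. Lemma~\ref{lem:remove} is a form of the greedy removal bound of de Hoog and Mattheij~\cite{dHM07} and Avron and Boutsidis~\cite{AB13}, whose randomized counterpart is reverse iterative volume sampling~\cite{DW18}. Those subset selection results choose a single set. Our observation is that applying removal to the ridge predictor of a random half also solves the problem of choosing two disjoint sets.

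Our ATE estimator is the difference estimator of survey sampling~\cite{CSW76}, with sample splitting. Wager et al.~\cite{WDTT16} relate the precision of such regression adjustments to their prediction risk. The closest successor to~\cite{AAMMR22} that we know is by Ghadiri et al.~\cite{GAMMR23}, who study both estimands under a sample constraint, combining regression adjustment with sampling methods from randomized numerical linear algebra. Abadie et al.~\cite{AGJJ25} analyze leave-one-out ridge adjustment when the whole population is enrolled. The Gram--Schmidt walk is due to Bansal et al.~\cite{BDGL18}. The covariance bound that we reprove in the appendix, and the idea of its proof, are due to Harshaw et al.~\cite{HSSZ24}; see also~\cite[Theorem 9.5]{BN26}.

\section{Preliminaries}

\noindent\textbf{Notation.} The population is $[n]=\{1,\dots,n\}$ with $n\ge2$. The budget is an integer $1\le s\le n$; a larger budget can be replaced by $n$. The $j$th row of $\Xb$, as a column vector, is $\xb_j$. The norm $\norm{\cdot}$ is Euclidean and $\norm{\cdot}_F$ is the Frobenius norm. A matrix $\Wb\in\R^{n\times n}$ is \emph{supported on} $S\subseteq[n]$ if its columns outside $S$ vanish. In that case $\Wb\yb$ can be computed from the entries of $\yb$ in $S$.

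We work under the following assumption, which includes the Gaussian model.

\begin{assumption}[Linear Model]
We have $\norm{\xb_j}\le1$ for all $j$. For $i=0,1$ we have $\yb^i=\Xb\betab^i+\zetab^i$, where $\betab^i\in\R^d$ is fixed and $\zetab^i$ has mean zero and covariance $\sigma^2\Ib$. The noise is independent of the random choices of the algorithm.
\end{assumption}

\begin{definition}[Estimands and Error]
The ITE vector is $\yb^1-\yb^0$, and the ATE is $\tau=\frac1n\sum_j(\yb^1_j-\yb^0_j)$. An estimate $\widehat{\mathbf t}$ of the ITE vector has $\rmse=\norm{\widehat{\mathbf t}-(\yb^1-\yb^0)}/\sqrt n$.
\end{definition}

As in the two theorems of~\cite{AAMMR22}, probabilities are over both the design and the noise. For a random scalar or vector $Z$, let $\Lnorm{Z}=(\E\norm{Z}^2)^{1/2}$. It suffices to bound errors in this norm, because Markov's inequality gives $\norm Z\le\Lnorm Z/\sqrt\delta$ with probability at least $1-\delta$. If the pair $(\ab,\Mb)$ is independent of the noise, expanding the square gives
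\begin{equation}\label{eq:bv}
\E\norm{\ab+\Mb\zetab^i}^2=\E\norm{\ab}^2+\sigma^2\,\E\norm{\Mb}_F^2 .
\end{equation}

\section{Individual Treatment Effect Estimation}

\paragraph{Overview of our approach.} We predict each $\yb^i$ by $\Wb^i\yb^i$, where $\Wb^0$ and $\Wb^1$ have small disjoint supports. By~\eqref{eq:bv}, the bias of such a predictor depends only on $\Wb^i\Xb$, and its variance only on $\norm{\Wb^i}_F$. Ridge regression on half of the population has total squared bias $O(\norm{\betab^i}^2)$ and total variance $O(\sigma^2d)$. We can afford total variance $O(\sigma^2n)$, and we spend the spare factor $n/d$ on shrinking the support from $n/2$ to $O(d)$.

\subsection{Ridge Regression and Removal}

\begin{definition}[Ridge Predictor]
For $H\subseteq[n]$, let $\Xb_H$ be $\Xb$ with the rows outside $H$ set to zero, and let
\[
\Ab_H=\Ib+\sum_{j\in H}\xb_j\xb_j^T,\qquad \Rb_H=\Xb\Ab_H^{-1}\Xb_H^T .
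\]
\end{definition}

The matrix $\Rb_H$ is supported on $H$. The vector $\Rb_H\yb$ lists the predictions, for the whole population, of ridge regression with penalty $1$ fitted on $H$.

\begin{algorithm}[ht]
\caption{\textsc{Split-and-Remove}}\label{alg:ite}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Covariates $\Xb$ and a budget $s\ge\min\{4d,n\}$.
\Statex \textbf{Output:} An estimate of the ITE vector.
\State Draw disjoint sets $H^0,H^1\subseteq[n]$, each of size $m=\lfloor n/2\rfloor$, uniformly at random.
\State For $i=0,1$, use Lemma~\ref{lem:remove} to reduce $\Rb_{H^i}$ to a matrix $\Wb^i$ supported on a set $S^i\subseteq H^i$ of size $k=\lfloor s/2\rfloor$. (If $k=m$, keep $\Wb^i=\Rb_{H^i}$ and $S^i=H^i$.)
\State Assign $S^0$ to control and $S^1$ to treatment.
\State \Return $\Wb^1\yb^1-\Wb^0\yb^0$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

We begin with the bias and variance of the ridge predictor.

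\begin{lemma}\label{lem:ridge}
Let $H$ be a uniformly random subset of $[n]$ of size $m\ge1$, and fix $\betab\in\R^d$. Then $\norm{\Rb_H}_F^2\le n$ always, and
\[
\E\norm{\Xb\betab-\Rb_H\Xb\betab}^2\le\frac nm\norm{\betab}^2,\qquad
\E\norm{\Rb_H}_F^2\le\frac{2nd}{m}.
\]
\end{lemma}

\begin{proof}
Since $\Xb_H^T\Xb=\Xb_H^T\Xb_H=\Ab_H-\Ib$, entry $j$ of $\Xb\betab-\Rb_H\Xb\betab$ is $\betab^T\Ab_H^{-1}\xb_j$, and row $j$ of $\Rb_H$ has squared norm $\xb_j^T(\Ab_H^{-1}-\Ab_H^{-2})\xb_j\le\xb_j^T\Ab_H^{-1}\xb_j\le1$.

Draw $j$ uniformly from $[n]$, independently of $H$, and put $T=H\cup\{j\}$. Then
\[
\Ab_H^{-1}\xb_j=c\,\Ab_T^{-1}\xb_j\qquad\text{for some }c\in[1,2].
\]
Indeed $c=1$ if $j\in H$, and otherwise multiplying by $\Ab_T=\Ab_H+\xb_j\xb_j^T$ verifies the identity with $c=1+\xb_j^T\Ab_H^{-1}\xb_j$. By symmetry, $j$ is uniform on $T$ given $T$, so $\E[\xb_j\xb_j^T\mid T]=(\Ab_T-\Ib)/|T|$. As $|T|\ge m$,
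\begin{align*}
\E\,(\betab^T\Ab_H^{-1}\xb_j)^2&\le\frac4m\,\E\,\betab^T(\Ab_T^{-1}-\Ab_T^{-2})\betab\le\frac{\norm{\betab}^2}{m},\\
\E\,\xb_j^T\Ab_H^{-1}\xb_j&\le\frac2m\,\E\tr(\Ib-\Ab_T^{-1})\le\frac{2d}{m},
\end{align*}
where the first line uses $a-a^2\le1/4$ for each eigenvalue $a$ of $\Ab_T^{-1}$. Multiply by $n$.
\end{proof}

Next we shrink the support. Any linear relation among the covariates lets us replace one outcome by a combination of the others, and averaging shows that some such replacement is cheap.

\begin{lemma}\label{lem:remove}
Let $\Wb$ be supported on a set $H$ of size $m$, and let $d\le k\le m$. From $\Wb$, $H$ and $\Xb$ one can compute a matrix $\Wb'$, supported on $k$ elements of $H$, with
\[
\Wb'\Xb=\Wb\Xb\qquad\text{and}\qquad\norm{\Wb'}_F^2\le\frac{m-d+1}{k-d+1}\,\norm{\Wb}_F^2 .
\]
\end{lemma}

\begin{proof}
The ratios telescope, so it suffices to treat $k=m-1$. Let $\Qb$ be the orthogonal projection onto the space of $\vb\in\R^n$ that vanish outside $H$ and satisfy $\vb^T\Xb=0$. Then $\Qb\Xb=0$ and $\tr\Qb\ge m-d>0$. Replacing $\Wb$ by $\Wb(\Ib-\Qb)$ keeps it supported on $H$, preserves $\Wb\Xb$, and does not increase $\norm{\Wb}_F$. So we may assume $\Wb\Qb=0$.

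Let $\wb_j$ and $\qb_j$ be the $j$th columns of $\Wb$ and $\Qb$. Since $\sum_j\norm{\wb_j}^2=\norm{\Wb}_F^2$ and $\sum_j\Qb_{jj}\ge m-d$, some $j\in H$ has $\Qb_{jj}>0$ and $\norm{\wb_j}^2/\Qb_{jj}\le\norm{\Wb}_F^2/(m-d)$. Set
\[
\Wb'=\Wb-\wb_j\qb_j^T/\Qb_{jj}.
\]
This matrix is supported on $H\setminus\{j\}$, and $\Wb'\Xb=\Wb\Xb$. Finally, $\Wb\qb_j=0$ and $\norm{\qb_j}^2=\Qb_{jj}$, so
\[
\norm{\Wb'}_F^2=\norm{\Wb}_F^2+\frac{\norm{\wb_j}^2}{\Qb_{jj}}\le\frac{m-d+1}{m-d}\,\norm{\Wb}_F^2 .\qedhere
\]
\end{proof}

\begin{theorem}[ITE Error Bound]\label{thm:ite}
Let $s\ge\min\{4d,n\}$ and $\rho=\min\{1,\sqrt{4d/s}\}$. Algorithm~\ref{alg:ite} enrolls at most $s$ individuals, and
\[
\Lnorm{\rmse}\le\sqrt{3/n}\cdot B+(2+3\rho)\,\sigma .
\]
In particular, $\rmse\le6B/\sqrt n+16\sigma$ with probability at least $9/10$.
\end{theorem}

\begin{proof}
The sets $S^0,S^1$ are disjoint and have $2k\le s$ elements in total. If $s\ge4d$, then $k-d+1\ge s/4$ and the two lemmas give
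\[
\E\norm{\Wb^i}_F^2\le\frac{m}{s/4}\cdot\frac{2nd}{m}=2n\rho^2 .
\]
Otherwise $s=n$, nothing is removed, and $\norm{\Wb^i}_F^2\le n\le2n\rho^2$. In both cases $\Wb^i\Xb=\Rb_{H^i}\Xb$, and $\Wb^i$ is independent of the noise. Since $n/m\le3$, Lemma~\ref{lem:ridge} and~\eqref{eq:bv} give
\[
\E\norm{\Wb^i\yb^i-\Xb\betab^i}^2\le3\norm{\betab^i}^2+2n\rho^2\sigma^2 .
\]
As $\Lnorm{\zetab^i}=\sigma\sqrt n$, we get $\Lnorm{\Wb^i\yb^i-\yb^i}\le\sqrt3\,\norm{\betab^i}+(1+\sqrt2\rho)\,\sigma\sqrt n$. Add the bounds for $i=0,1$ and divide by $\sqrt n$.
\end{proof}

\paragraph{Remark.} The discussion after Corollary~3.7 of~\cite{AAMMR22} shows that both $B/\sqrt n$ and $\sigma$ are needed in the worst case, even when $s=n$. So $4d$ subjects already give the optimal worst-case error up to a constant factor.

\section{Average Treatment Effect Estimation}

\paragraph{Overview of our approach.} Ridge regression on $m$ random individuals leaves residuals of mean square $O(\norm{\betab^i}^2/m+\sigma^2)$. Estimating their average from $m$ further individuals divides this by $m$, which is the rate we want.

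\begin{algorithm}[ht]
\caption{\textsc{Fit-and-Correct}}\label{alg:ate}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Covariates $\Xb$ and a budget $s$.
\Statex \textbf{Output:} An estimate $\widehat\tau$ of the ATE.
\State If $s<4$, return $0$. Otherwise let $m=\lfloor s/4\rfloor$.
\State Draw disjoint sets $H^0,G^0,H^1,G^1\subseteq[n]$, each of size $m$, uniformly at random.
\State Assign $H^0\cup G^0$ to control and $H^1\cup G^1$ to treatment.
\State For $i=0,1$, compute $\widehat\yb^i=\Rb_{H^i}\yb^i$ and
\[
\widehat\mu^i=\frac1n\Bigl(\sum_{j\in H^i}\yb^i_j+\sum_{j\notin H^i}\widehat\yb^i_j+\frac{n-m}{m}\sum_{j\in G^i}(\yb^i_j-\widehat\yb^i_j)\Bigr).
\]
\State \Return $\widehat\tau=\widehat\mu^1-\widehat\mu^0$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{theorem}[ATE Error Bound]\label{thm:ate}
For every $1\le s\le n$, Algorithm~\ref{alg:ate} enrolls at most $s$ individuals, and
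\[
\Lnorm{\widehat\tau-\tau}\le\frac{7B}{s}+\frac{8\sigma}{\sqrt s}.
\]
In particular, $|\widehat\tau-\tau|=O(B/s+\sigma/\sqrt s)$ with probability at least $2/3$.
\end{theorem}

\begin{proof}
If $s<4$, the claim follows from $\Lnorm{\tau}\le B+2\sigma/\sqrt n$. Otherwise fix $i$ and drop the superscript. Let $\mu=\frac1n\sum_j\yb_j$ and $\rb=\yb-\Rb_H\yb$, so that
\[
\widehat\mu-\mu=\frac{n-m}{n}\Bigl(\frac1m\sum_{j\in G}\rb_j-\frac1{n-m}\sum_{j\notin H}\rb_j\Bigr).
\]
Given $H$ and the noise, $G$ is a uniform sample of size $m$ from $[n]\setminus H$. Draws without replacement have nonpositive covariance, so the bracket has mean zero and variance at most $\frac{1}{m(n-m)}\sum_{j\notin H}\rb_j^2$. For $j\notin H$, we have $\rb_j=(\Xb\betab-\Rb_H\Xb\betab)_j+\zetab_j-(\Rb_H\zetab)_j$, and the last term does not involve $\zetab_j$. Hence, by~\eqref{eq:bv} and Lemma~\ref{lem:ridge},
\[
\E(\widehat\mu-\mu)^2\le\frac1{nm}\,\E\sum_{j\notin H}\rb_j^2
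\le\frac1{nm}\Bigl(\frac nm\norm{\betab}^2+n\sigma^2+n\sigma^2\Bigr)
=\frac{\norm{\betab}^2}{m^2}+\frac{2\sigma^2}{m}.
\]
Take square roots, add the bounds for $i=0,1$, and use $m\ge s/7$.
\end{proof}

\paragraph{Remark.} The advantage of balancing over uniform sampling noted in~\cite{AAMMR22} concerns the unadjusted sample mean. Theorem~\ref{thm:ate} shows that uniform sampling attains the rate of balancing once the estimator is adjusted.

\medskip
Second moments also suffice for the original design, as we prove in Appendix~\ref{app}.

\begin{theorem}[Recursive Balancing]\label{thm:rec}
For every $1\le s\le n$, the estimator $\widehat\tau_s$ of~\cite[Algorithm 2]{AAMMR22} satisfies
\[
\Lnorm{\widehat\tau_s-\tau}\le\frac{6B}{s}+\frac{10\sigma}{\sqrt s}.
\]
In particular, $|\widehat\tau_s-\tau|=O(B/s+\sigma/\sqrt s)$ with probability at least $2/3$.
\end{theorem}

\section{Conclusion}

The theorems of~\cite{AAMMR22} ask for constant success probability at fixed coefficient vectors. Second moments are enough for this, and working with them removes the logarithms along with the concentration inequalities. The method has two limits. At failure probability $\delta$ our bounds grow as $1/\sqrt\delta$. Also, our ITE proof uses the randomness of the noise, as the model permits, whereas the intermediate regression bound in~\cite[Corollary 3.5]{AAMMR22} holds for each fixed noise vector. We do not know an equally short argument that tolerates arbitrary fixed noise with $O(d)$ subjects.

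\appendix
\section{Appendix}\label{app}

This appendix is needed only for Theorem~\ref{thm:rec}. We keep the telescoping sum of~\cite{AAMMR22} and bound it in $L^2$, so no tail bound or union bound is required.

\subsection{The Gram--Schmidt Walk}

Let $\Bb$ have columns $\bb_1,\dots,\bb_N$ of norm at most $1$. The walk moves a point $\zb\in[-1,1]^N$, starting at $0$. At step $r$, let $F_r=\{j:|\zb_j|<1\}$ be the set of free coordinates. The \emph{pivot} $p_r\in F_r$ is the previous pivot if that is still free, and is otherwise chosen by any rule. The direction $\ub_r$ minimizes $\norm{\Bb\ub}$ among vectors $\ub$ that vanish outside $F_r$ and equal $1$ at $p_r$. The walk moves to $\zb+\delta_r\ub_r$, one of the two endpoints of the segment in which this line meets the cube, with probabilities that give $\delta_r$ conditional mean zero. Each step fixes a coordinate, so the walk ends at a sign vector within $N$ steps. Sums below range over the steps taken.

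\begin{lemma}[\cite{HSSZ24}]\label{lem:gsw}
For every fixed $\vb$, the final sign vector satisfies $\E\langle\Bb\zb,\vb\rangle^2\le\norm{\vb}^2$.
\end{lemma}

\begin{proof}
Let $\Pb_0=\Ib$, and let $\Pb_r$ be the orthogonal projection onto the span of $\{\bb_j:j\in F_r\setminus\{p_r\}\}$. These spaces decrease with $r$. So the numbers $a_r=\norm{\Pb_{r-1}\vb}^2-\norm{\Pb_r\vb}^2$ are nonnegative and sum to at most $\norm{\vb}^2$.

Suppose $p_r$ became the pivot at step $q$. Then $\Pb_{q-1}\bb_{p_r}=\bb_{p_r}$, so $\Bb\ub_r=(\Ib-\Pb_r)\bb_{p_r}=(\Pb_{q-1}-\Pb_r)\bb_{p_r}$. By Cauchy--Schwarz,
\[
\langle\Bb\ub_r,\vb\rangle^2\le\norm{(\Pb_{q-1}-\Pb_r)\vb}^2=a_q+\dots+a_r .
\]
Martingale increments are orthogonal, and therefore
\[
\E\langle\Bb\zb,\vb\rangle^2=\E\sum_r\delta_r^2\langle\Bb\ub_r,\vb\rangle^2
\le\E\sum_l a_l\sum_{r\ge l:\ p_r=p_l}\delta_r^2 .
\]
Condition on the history just before $\delta_l$ is drawn, which determines $a_l$ and $p_l$. The inner sum adds the squares of all remaining increments of coordinate $p_l$. That coordinate is a martingale in $[-1,1]$, so the inner sum has conditional mean at most $1$. The right side is thus at most $\E\sum_l a_l\le\norm{\vb}^2$.
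\end{proof}

To split a set $Z\subseteq[n]$, the design of~\cite{HSSZ24}, with balance parameter $1/2$, runs the walk on the vectors $\bb_j=(\eb_j,\xb_j/\xi)/\sqrt2$ for $j\in Z$. Here $\eb_j$ is a standard basis vector and $\xi\in(0,1]$ is an upper bound on the row norms. (Another fixed parameter in $(0,1)$ changes only the constants.) Extend the resulting signs $\zb$ by zero outside $Z$. Taking $\vb=(0,\sqrt2\,\xi\betab^i)$ in Lemma~\ref{lem:gsw} gives $\E\langle\zb,\Xb\betab^i\rangle^2\le2\norm{\betab^i}^2$. So for a fixed $Z$, by~\eqref{eq:bv},
\begin{equation}\label{eq:split}
\E\langle\zb,\yb^i\rangle^2\le2\norm{\betab^i}^2+\sigma^2|Z| .
\end{equation}

\subsection{Recursive Balancing}

Algorithm~2 of~\cite{AAMMR22} starts with $Z_1=[n]$. In round $t$ it splits $Z_t$ into $Z_t^+$ and $Z_t^-$ according to the signs $\zb^{(t)}$ of the walk. If $|Z_t|>s$, it continues with the smaller part as $Z_{t+1}$. Otherwise it stops, in round $T=t$, and returns
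\[
\widehat\tau_s=\frac{2^T}{n}\Bigl(\sum_{j\in Z_T^+}\yb^1_j-\sum_{j\in Z_T^-}\yb^0_j\Bigr).
\]

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We have $|Z_t|\le n/2^{t-1}$ for $t\le T$. Hence $T\le K:=1+\lceil\log_2(n/s)\rceil$, and $2^K\le4n/s$. Put $\zb^{(t)}=0$ for $t>T$. Fix $i$, and let $Z_{T+1}$ be the part of $Z_T$ on which $\yb^i$ is observed. Whichever part is kept in round $t\le T$,
\[
2^t\sum_{j\in Z_{t+1}}\yb^i_j-2^{t-1}\sum_{j\in Z_t}\yb^i_j=\pm\,2^{t-1}\langle\zb^{(t)},\yb^i\rangle .
\]
Summing over $t$ for each of $i=0,1$ gives
\[
|\widehat\tau_s-\tau|\le\frac1n\sum_{i=0}^1\sum_{t=1}^K2^{t-1}\,|\langle\zb^{(t)},\yb^i\rangle| .
\]
The design is independent of the noise, so~\eqref{eq:split} applies in each round conditionally on the earlier ones. By the triangle inequality in $L^2$,
\[
\Lnorm{\widehat\tau_s-\tau}\le\frac1n\sum_{t=1}^K\Bigl(2^{t-1}\sqrt2\,B+2^{(t-1)/2}\cdot2\sigma\sqrt n\Bigr)
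\le\frac{4\sqrt2\,B}{s}+\frac{4\sigma}{(\sqrt2-1)\sqrt s}
\le\frac{6B}{s}+\frac{10\sigma}{\sqrt s}.\qedhere
\]
\end{proof}

\end{document}
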